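# Sharp Limits of Non-Conflicting Barrier Functions Built from Affine Constraints for Constant-Inertia Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint limits of mechanical systems are often enforced by one control barrier function per constraint, tuned so that a single admissible input satisfies all barrier conditions. Such designs are safe, but they exclude states from which the system could still be stopped. In this paper, we determine how much of this loss is unavoidable. We consider fully actuated, drift-free systems with $n$ joints, constant inertia, box position constraints and a symmetric convex input set. A design may use any number of affine constraints, each with its own class-$\mathcal K$ function. Without velocity limits, the fraction of the safe speed that can be retained outside an arbitrarily thin boundary layer is exactly $n^{-1/2}$ in the worst case. It is exactly $n^{-1/4}$ for Euclidean input bounds, and lies between these values for box inputs. With velocity limits and box inputs, no positive fraction can be guaranteed even for two joints. The worst case is then of order $\kappa^{-1/2}$ in the condition number $\kappa$ of the inertia, which joint-wise barriers already attain.

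## 1 Introduction

A robot with bounded actuators must begin to brake well before it reaches a joint limit. Zeroing control barrier functions (ZCBFs) encode this requirement as linear inequalities on the input [2]. When several limits are approached at once, these inequalities may conflict. The usual remedy is to slow the system down, and it is natural to ask how much slowing is necessary.

Shaw Cortez and Dimarogonas [1] construct non-conflicting ZCBFs for Euler-Lagrange systems with box constraints on position, velocity and input. They attach a barrier $\dot h+\gamma\alpha(h)$ to each joint limit $h\ge0$ and reduce $\gamma$ until the conflicts disappear. Conservatism is assessed in simulation. Two improvements suggest themselves: choose a better function $\alpha$ for each constraint, and add redundant constraints that couple the joints.

Existing work leaves open how far these improvements can go. Single joints are treated in [3, 4]. Polytopic workspaces are treated in [5], where every position is retained but the speed is not compared with the best possible. The compatibility result of [6] has no input bounds, and the methods of [7, 8] certify given barriers. The closest work is that of Breeden and Panagou [9], who reserve input authority for non-interfering barriers and add constraints to remove the remaining conflicts. They do not bound the resulting loss. To our knowledge, no lower bound is known that covers every choice of added affine constraints and class-$\mathcal K$ functions.

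In this paper, we prove such a bound for drift-free systems with constant inertia. We exhibit systems on which every such design loses a factor arbitrarily close to $\sqrt n$ in speed (Theorem 1). In the absence of velocity limits, a finite smooth design matches this factor (Theorem 2). With velocity limits, added affine constraints improve the worst-case guarantee of joint-wise barriers, as a function of the condition number, by a factor of at most 17 (Theorem 3).

The adaptive argument behind Theorem 1 is modelled on the lower bound of Friedman and Linial for convex body chasing [10], and our use of Hadamard matrices parallels [11, Lemma 5.4]. The input budget $1/\sqrt n$ for gradients with nonnegative inner products appears in [9]. Theorem 2 constructs barriers whose active gradients have this property up to an arbitrarily small error.

*Notation*: We write $\mathcal N_n=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $e_i$ for the unit vectors. The symbols $\succeq,\succ$ act entrywise, and $\|\cdot\|$ is the Euclidean norm. The restriction of $z$ to an index set $S$ is $z_S$, and vectors in $\mathbb R^S$ are extended by zero.

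## 2 Background

### 2.1 Control Barrier Functions

For a position constraint $h(q)\ge0$, the method of [1] forms $b=\dot h+\alpha(h)$, where we absorb $\gamma$ into $\alpha$. A quadratic program then imposes, for all barriers simultaneously,
$$\dot b\ge-\nu\beta(b)+\bar\eta. \tag{1}$$
Our lower bounds use only that the resulting safe set is *controlled invariant*: from each of its states, some admissible trajectory stays in it forever. They are therefore independent of $\beta,\nu,\bar\eta$ and of the controller.

### 2.2 System Dynamics

We consider the model of [1] with a constant input matrix and no drift:
$$\dot q=v,\qquad \dot v=Gu,\qquad u\in\mathcal U. \tag{2}$$
Here $G\in\mathbb R^{n\times m}$ has full row rank, and $\mathcal U=-\mathcal U$ is compact and convex with nonempty interior. Let $\mathcal A=G\mathcal U$ and $\|z\|_*=\max_{w\in\mathcal A}z^\top w$. We write states as $(q,s)$ with $s=-v$.

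The state constraints are $q\in\mathcal Q=[0,1]^n$ and $s\in\mathcal V=\{|s_i|\le\bar v_i\ \forall i\}$, where $0<\bar v_i\le\infty$. The viability kernel $\mathcal M$ is the largest controlled invariant subset of $\mathcal Q\times\mathcal V$. It is convex and contains $\mathcal Q\times\{0\}$.

For $a\neq0$, let $h_a(q)=a^\top q-\min_{q'\in\mathcal Q}a^\top q'$. If $C\ge2\|a\|_*$, differentiation shows that
$$(a^\top s)^2-Ch_a(q)\ \text{ is nondecreasing while } a^\top s>0. \tag{3}$$
Consequently,
$$(a^\top s)_+^2\le2\|a\|_*h_a(q)\quad\text{on }\mathcal M. \tag{4}$$

### 2.3 Problem Formulation

**Definition 1.** An *affine design* is a finite or infinite collection of pairs $(a,\alpha)$, with $a\ne0$ and $\alpha:[0,\infty)\to\mathbb R$ continuous and nondecreasing. Its safe set is
$$\mathcal H=\{(q,s):q\in\mathcal Q,\ a^\top s\le\alpha(h_a(q))\text{ for every pair}\}.$$
The design is *non-conflicting* if $\mathcal H\subseteq\mathcal Q\times\mathcal V$ and $\mathcal H$ is controlled invariant.

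This includes the box design of [1], shifted constraints, and pure velocity bounds (constant $\alpha$).

**Definition 2.** A design *retains $\lambda$ with margin $\delta$* if $(q,\lambda s)\in\mathcal H$ whenever $(q,s)\in\mathcal M$ and $q\in[\delta,1-\delta]^n$. Let $\lambda^*$ be the supremum of those $\lambda$ such that, for every $\delta\in(0,\frac12)$, some non-conflicting affine design retains $\lambda$ with margin $\delta$.

The margin prevents Lipschitz functions $\alpha$ from being penalized for failing to follow a square root at zero. If $\lambda>\lambda^*$, then a single $\delta>0$ defeats all designs.

**Problem 1.** Determine the worst-case value of $\lambda^*$ over systems (2).

## 3 Proposed Solution

In this section, we first present the systems that give the lower bound. We then analyze arbitrary designs on them, and finally construct matching ZCBFs.

### 3.1 System Construction

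For $\epsilon>0$, define the invertible Vandermonde-type matrix
$$(G_\epsilon)_{il}=(-1)^i(\epsilon i)^{l-1},\qquad i,l\in\mathcal N_n. \tag{5}$$

**Theorem 1.** *Consider (2) with $G=G_\epsilon$, any $\mathcal V$, and a fixed input set $\mathcal U\subset\mathbb R^n$ containing $e_1,\dots,e_n$. Then*
$$\limsup_{\epsilon\searrow0}\,(\lambda^*)^2\le\frac1n\max_{u\in\mathcal U}\|u\|_1 .$$

The proof places the joints, one at a time, at widely separated distances from their limits. Each distance activates its own barrier. Added constraints may let one braking effort serve several barriers. We will see that for (5) the order of the joints can be chosen so that the efforts add up.

### 3.2 Analysis

Fix any system (2) and $0<\lambda<\lambda^*$, and let $\Sigma=\{a:\|a\|_\infty=1\}$.

#### 3.2.1 Velocity Relations

We begin by removing the margin.

**Lemma 1.** *There exist a compact controlled invariant set $\mathcal H\subseteq\mathcal Q\times\mathcal V$ containing $\{(q,\lambda s):(q,s)\in\mathcal M\}$, constants $0<c\le C$, and a continuous function $\phi_a(q)\ge0$ on $\Sigma\times\mathcal Q$ with the following properties.*

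*(P1) If $(q,s)\in\mathcal H$, then $a^\top s\le\phi_a(q)$ for all $a\in\Sigma$. The converse holds for interior $q$.*

*(P2) $\phi_a^2$ is a nondecreasing $C$-Lipschitz function of $a^\top q$, and $ch_a\le\phi_a^2\le Ch_a$.*

*Proof.* Take safe sets $\mathcal H_l$ of non-conflicting designs that retain $\lambda$ with margins tending to zero. They are compact and uniformly bounded by (4), so a subsequence has a Hausdorff limit $\mathcal H$. It is controlled invariant by the Arzelà-Ascoli theorem and convexity of $\mathcal A$. It contains the scaled kernel because states with interior $q$ are dense in $\mathcal M$.

Put $C=2\max_\Sigma\|a\|_*$ and
$$\Phi_a(q)=\max_{(q',s')\in\mathcal H}\big[(a^\top s')_+^2-C(a^\top q'-a^\top q)_+\big].$$
Continuity, monotonicity and the Lipschitz bound are immediate, and (4) gives $\Phi_a\le Ch_a$.

Choose $\theta>0$ with $\theta[-1,1]^n\subseteq\mathcal A$ and $\sqrt{2\theta}[-1,1]^n\subseteq\mathcal V$. Let the vertex $q^*$ minimize $h_a$, and let $q^*+\xi$ be the opposite vertex. Straight braking shows that $(q^*+t\xi,\sqrt{2\theta t}\,\xi)\in\mathcal M$ for $t\in[0,1]$. Taking $t=h_a(q)/\|a\|_1$ gives $\Phi_a\ge2\lambda^2\theta h_a$. Thus $\phi_a=\sqrt{\Phi_a}$ satisfies (P2) and the first half of (P1).

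Define $\Phi^l$ in the same way from $\mathcal H_l$, so that $\Phi^l\to\Phi$ uniformly. Let $(a,\alpha)$ belong to the $l$th design, rescaled so that $a\in\Sigma$. If $\Phi^l_a(q)>0$, follow a trajectory in $\mathcal H_l$ from a maximizing state. By (3), it reaches a state with $h_a\le h_a(q)$ and $a^\top s\ge\sqrt{\Phi^l_a(q)}$. Hence $\sqrt{\Phi_a^l(q)}\le\alpha(h_a(q))$.

Now let $q$ be interior and let $s$ satisfy all inequalities in (P1). Since $\min_a\phi_a(q)>0$, for each $t\in(0,1)$ we have $(q,ts)\in\mathcal H_l$ for large $l$. Therefore $(q,s)\in\mathcal H$. ∎

Split $\mathcal N_n$ into a set $I$ of joints already placed and its complement $S$. Let
$$\mathcal F_I=\{q:\ 0<q_j<\tfrac12\ (j\in I),\ q_S=0\}.$$
We use repeatedly that
$$h_a(q)\ge\textstyle\sum_j|a_j|q_j\quad\text{on }[0,\tfrac12]^n. \tag{6}$$
For $q\in\mathcal F_I$, $i\in S$ and small $x>0$, define
$$\psi_i(q,x)=\inf_{a\in\Sigma,\ a_i>0}\frac{\phi_a(q+xe_i)}{a_i},\qquad D_i(q,x)=\frac{\psi_i(q,x)^2}{2x},\qquad d_i(q)=\liminf_{x\searrow0}D_i(q,x).$$
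Here $\psi_i$ is the speed allowed to joint $i$, and $D_i$ is the corresponding deceleration.

**Lemma 2.** *The following hold locally uniformly in $\mathcal F_I$.*

*(a) $c/2\le D_i\le C/2$, and the infimum is attained at some $a$ with $a_i\ge c/C$ and $a_I=O(x)$.*

*(b) $|D_i(q,tx)-D_i(\tilde q,x)|=O(\|q-\tilde q\|+t-1)$ for $1\le t\le2$.*

*(c) $d_i(q)\ge\lambda^2w_i$ for every $w\in\mathcal A$ with $w_S\succeq0$.*

*Proof.* The choice $a=e_i$ gives $\psi_i^2\le Cx$. Any $a$ that does at least as well satisfies
$$c\Big(\sum_{j\in I}|a_j|q_j+a_ix\Big)\le\phi_a(q+xe_i)^2\le Ca_i^2x,$$
which proves (a). For (b), insert the minimizer for one argument into the infimum for the other, and use (P2).

For (c), assume $w_i>0$ and start from $(q+xe_i,\sqrt{2xw_i}\,e_i)$. Apply the acceleration $w$ until joint $i$ stops, which happens at $q_i=0$. Then $v_S\succeq0$, and we brake along a straight line. Positions in $S$ remain nonnegative, displacements are $O(x)$, and velocities are $O(\sqrt x)$. So the initial state lies in $\mathcal M$ for small $x$, and (P1) gives $\psi_i\ge\lambda\sqrt{2xw_i}$. ∎

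#### 3.2.2 Demand on the Input

Let $c_0=c/(16Cn)$ and $\Sigma_I=\{a\in\Sigma:\|a_I\|_\infty\ge c_0\}$. For $z\in\mathbb R^n$ and $q\in\mathcal F_I$, consider
$$\begin{aligned}F(q)&=\max\{z^\top s:\ s_S=0,\ a^\top s\le\phi_a(q)\ \ \forall a\in\Sigma_I\}\\&=\min\Big\{\int\phi_a(q)\,d\mu:\ \mu\ge0\text{ a measure on }\Sigma_I,\ \int a_I\,d\mu=z_I\Big\}.\end{aligned} \tag{7}$$
The two values agree and are attained, since the feasible set is the polar of the compact set $\operatorname{conv}\{a_I/\phi_a(q)\}$, which has zero in its interior. Optimal measures are carried by active constraints, and $F$ is locally Lipschitz.

Call $z-\int a\,d\mu$ the *residual* of $\mu$. For $j\in S$, let $r_j(q)$ be the least $j$th entry of the residual of an optimal measure. It is lower semicontinuous in $q$. For $I=\emptyset$, we give $\mathcal F_I=\{0\}$ measure one, and have $F=0$, $s=0$, $r=z$.

Call $z_I$ *generic* if the maximizer in (7) is unique for almost every $q$ and, for each $i\in S$, the vector $(z_I,z_i)$ is generic for almost every $z_i$. Support functions are differentiable almost everywhere. Hence Fubini's theorem and downward induction on $|I|$ show that almost every $z_I$ is generic, as is the empty vector.

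**Definition 3.** A tuple $(S,z,\rho,\Gamma)$, with $\rho\in\mathbb R^S$ and $\Gamma\in\mathbb R$, is *attainable* if $z_I$ is generic and, on a subset of $\mathcal F_I$ of positive measure, the maximizer $s(q)$ is unique and
$$s_I(q)\succ0,\qquad r(q)\succeq\rho,\qquad s(q)^\top\nabla F(q)\ge\Gamma .$$

The tuple $(\mathcal N_n,0,0,0)$ is attainable. The next lemma shows that $\Gamma$ is a demand that the actuators must meet.

**Lemma 3.** *If $(\emptyset,z,\rho,\Gamma)$ is attainable, then $\Gamma\le\|z\|_*$.*

*Proof.* Take $q$ as in Definition 3. By (P1), $(q,s(q))\in\mathcal H$. Along a trajectory from this state that stays in $\mathcal H$,
$$F(q)-t\|z\|_*\le z^\top s(t)\le F(q(t))=F(q)-t\,s(q)^\top\nabla F(q)+o(t).$$
Divide by $t$ and let $t\searrow0$. ∎

#### 3.2.3 Accumulation of Conflicts

We now place one more joint $i\in S$. Primes denote the objects of (7) for $I'=I\cup\{i\}$ at the point $q+xe_i$.

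**Lemma 4.** *Locally uniformly in $q$, the function $F'$ is bounded, with Lipschitz constants $O(1)$ in $q$ and $O(x^{-1/2})$ in $x$. Suppose further that $s(q)$ is unique, $s_I(q)\succ0$ and $r_i(q)>0$. Then, as $x\searrow0$, every maximizer $s'$ satisfies*
$$s'_I\to s_I(q),\qquad s_i'=\psi_i+O(x),\qquad F'=F+(r_i+o(1))\psi_i, \tag{8}$$
*and*
$$r_j'\ge r_j-r_iD_i/d_j-o(1),\qquad j\in S\setminus\{i\}. \tag{9}$$
*The bound $|s_i'|=O(\sqrt x)$ is locally uniform over such $q$ when $r_i(q)$ is bounded away from zero.*

*Proof.* The constraints $a=\pm e_j$ bound $F'$. On $\Sigma_I$ and on $\{a_i\le-c_0\}$, the function $\phi_a$ is bounded away from zero, so an optimal measure $\mu'$ gives these sets bounded mass. The rest of $\Sigma_{I'}$ has $a_i\ge c_0$, and $\int a_i\,d\mu'=z_i$ bounds its mass. By (P2) and (6), $|\partial_j\phi_a|\le C/(2\sqrt{cq_j})$, where $q_i$ is read as $x$. The dual form of (7) now gives the Lipschitz bounds.

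Call $a\in\Sigma_I$ *old* and $a\in\Sigma_{I'}\setminus\Sigma_I$ *new*, and write $\phi'_a=\phi_a(q+xe_i)$. For old $a$, we have $\phi_a'=\phi_a(q)+O(x)$. For new $a$ and any $y$ with $y_j^2\le4Cq_j$ on $I$, Cauchy-Schwarz and (6) give
$$|a_I^\top y_I|\le2\sqrt{Cnc_0\,h_a(q+xe_i)}\le\phi_a'/2. \tag{10}$$
Since $s_j(q)^2\le Cq_j$, a multiple $(1-O(x))s(q)$ is feasible for $F'$. Also, we may integrate the old constraints on $s'$ against an optimal measure for $F$ whose $i$th residual is $r_i$. These two observations give
$$F-O(x)\le F'\le F+r_is_i'+O(x). \tag{11}$$
Hence $-O(x)\le s_i'\le\sqrt{Cx}$, with the stated uniformity. Every limit point of $s'$ is then a maximizer for $F$, so $s'\to s(q)$.

For small $x$, (10) therefore applies to $s'$. A new active constraint satisfies $\sqrt{cc_0x}\le\phi_a'\le2a_is_i'$. This forces $a_i\ge c_0$ and $h_a(q+xe_i)=O(x)$. Thus
$$a_I=O(x),\qquad \phi_a'=a_is_i'+O(x). \tag{12}$$

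Let $\mu'$ be any optimal measure and put $\tilde\rho=z-\int_{\rm old}a\,d\mu'$. Then $\tilde\rho_I=O(x)$ and $\tilde\rho_i=\int_{\rm new}a_i\,d\mu'$, so
$$F'=\int_{\rm old}\phi_a(q)\,d\mu'+\tilde\rho_is_i'+O(x)\ \ge\ F+\tilde\rho_is_i'-O(x). \tag{13}$$
The inequality uses $\phi_a(q)\ge a^\top s(q)$. The equality shows that weak limits of the old part of $\mu'$ are optimal for $F$. Therefore $\tilde\rho_j\ge r_j-o(1)$ for all $j\in S$.

In particular $\tilde\rho_i>0$, so some new constraint is active, and (12) gives $s_i'\ge\psi_i-O(x)$. The minimizer in Lemma 2(a) gives the reverse inequality. Comparing (11) with (13) now yields $\tilde\rho_i\to r_i$ and completes (8).

Finally, let $a$ be new and active, and let $j\in S\setminus\{i\}$. If $a_j\ge\sqrt x$, then $\tilde x=xa_i/a_j$ tends to zero, and $\phi_a(q+\tilde xe_j)=\phi_a'$ by (P2). Thus $a_j\psi_j(q,\tilde x)\le a_i\psi_i(q,x)+O(x)$. Squaring gives
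$$a_j/a_i\le D_i(q,x)/d_j(q)+o(1).$$
This also holds when $a_j<\sqrt x$. Substitution into the residual $\tilde\rho_j-\int_{\rm new}a_j\,d\mu'$ proves (9). ∎

The derivatives of a design may oscillate on arbitrarily small scales, so we pass from (8) to derivatives by averaging.

**Lemma 5.** *Let $(S,z,\rho,\Gamma)$ be attainable with $S\ne\emptyset$. There exist $r,d\in\mathbb R^S$, with $r\succeq\rho$ and $d\succ0$ satisfying the bound of Lemma 2(c), such that the following holds. For any $y\in\mathbb R^S$ with $r+y\succ0$, put*
$$g=\min_{j\in S}(r_j+y_j)d_j,\qquad \rho_j^y=r_j+y_j-g/d_j\ \ge0,$$
*and let $i$ attain the minimum. For every $\eta>0$, there is $z'$ within distance $\eta$ of $z+y$ such that*
$$(S\setminus\{i\},\ z',\ (\rho^y-\eta\mathbf 1)_{S\setminus\{i\}},\ \Gamma+g-\eta)$$
*is attainable.*

*Proof.* Let $\mathcal E$ be the set in Definition 3. Choose $q^0\in\mathcal E$ such that $(q^0,r(q^0))$ lies in the support of the image of Lebesgue measure on $\mathcal E$ under $q\mapsto(q,r(q))$. Set $r=r(q^0)$ and $d=d(q^0)$.

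Adding $y$ to $z$ adds $y$ to $r(\cdot)$ and changes neither $F$ nor $s(\cdot)$. An arbitrarily small change of $y_i$ makes $(z+y)_{I'}$ generic. This is harmless, since minimality of $i$ is not used below. We rename $z+y$ as $z$ and $r+y$ as $r$, so that $g=r_id_i$.

For small $\theta>0$, the set
$$\mathcal E_\theta=\{q\in\mathcal E:\|q-q^0\|<\theta^2,\ \|r(q)-r\|<\theta\}$$
has positive measure. Let $x\searrow0$ along a sequence with $D_i(q^0,x)\to d_i$. Draw $(q,t)$ uniformly from $\mathcal E_\theta\times[1,1+\theta]$, and evaluate primed objects at $q+txe_i$. Almost surely, $s'$ is unique and $F'$ is differentiable. By Lemma 4, both terms of
$$X=s_I'^\top\nabla_IF'+s_i'\,\partial_iF'$$
are bounded uniformly in $x$ and $\theta$.

Along a subsequence, the equi-Lipschitz functions $(q,t)\mapsto F'(q+txe_i)$ converge uniformly for $q$ near $q^0$, and their gradients converge weakly. By (8), the limit equals $F(q)$ for $q\in\mathcal E_\theta$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Since $s_I'\to s_I(q)$ boundedly, the mean of the first term of $X$ has a limit of at least $\Gamma$.

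For the second term, Lemma 2(b) and the definition of $d_i$ give, for small $x$,
$$D_i(q,tx)=d_i+O(\theta),\quad D_i(q,x)\le d_i+O(\theta^2),\quad D_i(q,(1+\theta)x)\ge d_i-O(\theta^2).$$
By (8), replacing $s_i'$ by $\sqrt{2d_ix}$ costs $O(\theta)+o(1)$. Again by (8), the average of $\partial_iF'$ over $t$ is
$$\frac{F'(q+(1+\theta)xe_i)-F'(q+xe_i)}{\theta x}\ \ge\ \frac{r_i\sqrt{d_i/2}-O(\theta)-o(1)}{\sqrt x}.$$
Dominated convergence gives $\liminf\mathbb EX\ge\Gamma+g-O(\theta)$.

Fix $\theta$ sufficiently small. Since $X$ is bounded, the event $X\ge\Gamma+g-\eta$ has probability bounded away from zero. By (8), (9) and Lemma 2(b), the probability that $s'_{I'}\succ0$ and $r_j'\ge r_j-g/d_j-\eta$ for all remaining $j$ tends to one. For small $x$, these events intersect in a set of positive measure. ∎

We can now prove the main result.

**Proof of Theorem 1.** Fix $\lambda>0$ and suppose that $\lambda^*>\lambda$ for arbitrarily small $\epsilon$. The statements of Lemmas 3 and 5 do not involve $c$ or $C$, and all constants below depend only on $n$, $\mathcal U$ and $\lambda$. The proof has four parts.

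*1) Polynomial accelerations.* For a fixed monic polynomial $P$ of degree $k<n$, the vector $w_P=(\epsilon^k(-1)^jP(j))_j$ equals $G_\epsilon u$ with $\|u\|_1=1+O(\epsilon)$. Hence
$$\pm(1-O(\epsilon))w_P\in\mathcal A. \tag{14}$$
For $|S|=k+1$, define $\Delta^S\in\mathbb R^S$ by
$$\Delta^S_i=\epsilon^{-k}\prod_{j\in S\setminus\{i\}}|i-j|^{-1}.$$
Lemma 2(c), applied with $P(t)=\prod_{j\in S\setminus\{i\}}(t-j)$, gives
$$d_i\Delta_i^S\ge\lambda^2-O(\epsilon),\qquad i\in S. \tag{15}$$
If $S$ is an interval of integers, the numbers $\epsilon^k(-1)^i\Delta^S_i$ are the divided-difference coefficients on $S$, up to a common sign. The divided difference of $t^l$ is zero for $l<k$ and one for $l=k$. Thus
$$G_\epsilon^\top\Delta^S=\pm e_{k+1}+O(\epsilon). \tag{16}$$

*2) Choice of increments.* Start from $(\mathcal N_n,0,0,0)$ and apply Lemma 5 repeatedly with $\eta=\epsilon$. At every step, $r\succeq-\epsilon\mathbf 1$. Suppose that $S$ is an interval of size $k+1$. If $k\le1$, take $y=\Delta^S$. Otherwise, let $S_1,S_2$ be obtained by deleting either endpoint of $S$, and consider
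$$y\in\{\Delta^S,\ \Delta^S+\sqrt\epsilon\,\Delta^{S_1},\ \Delta^S+\sqrt\epsilon\,\Delta^{S_2}\}.$$
In every case, (15) and (16) give
$$g\ge\lambda^2-O(\epsilon),\qquad G_\epsilon^\top y=\pm e_{k+1}+O(\sqrt\epsilon). \tag{17}$$

The second and third choices change $\rho^y$ by $\sqrt\epsilon\,\Delta^{S_1}$ and $\sqrt\epsilon\,\Delta^{S_2}$, up to multiples of the single vector $(1/d_j)_j$. These two vectors are $\epsilon^{3/2-k}$ times fixed linearly independent vectors, which cannot both be close to one line through the origin. We can therefore select $y$ with
$$\max_j\rho^y_j\ge c_1\epsilon^{3/2-k},\qquad c_1>0. \tag{18}$$

*3) The removed joint is an endpoint.* Suppose instead that $i$ is interior to $S$. Then $(-1)^j$ changes sign only $k-2$ times on $S\setminus\{i\}$. Choose a monic $P$ with one root between each pair of points where the sign changes. By (14) and Lemma 2(c), every later step has $d_j\ge c_2\epsilon^{k-2}$ for all remaining $j$, where $c_2>0$.

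Complete the process with $y=2\epsilon\mathbf 1$ at each step. Apart from $O(\epsilon)$ errors, a step lowers an entry of $\rho$ by at most $g/(c_2\epsilon^{k-2})$. The entry in (18) must reach zero when its joint is removed. Hence the final demand satisfies $\Gamma\ge c_1c_2\epsilon^{-1/2}-O(1)$. However, (17) gives $\|z\|_*=O(1)$. For small $\epsilon$, this contradicts Lemma 3.

*4) Summation.* The set $S$ therefore remains an interval, and (17) holds for $k=n-1,\dots,0$. At the end, $\Gamma\ge n\lambda^2-O(\epsilon)$ and $G_\epsilon^\top z=\sigma+O(\sqrt\epsilon)$ for some $\sigma\in\{\pm1\}^n$. Lemma 3 yields
$$n\lambda^2\le\max_{u\in\mathcal U}\|u\|_1+O(\sqrt\epsilon).$$
Letting $\epsilon\searrow0$ completes the proof. ∎

### 3.3 ZCBF Construction and Control Implementation

Let $E$ be a centered ellipsoid with $E\subseteq\mathcal A\subseteq RE$. By John's theorem [12], every symmetric convex body in $\mathbb R^n$ admits one with $R\le\sqrt n$. Change coordinates linearly so that $E$ is the unit ball.

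Choose $0<\gamma<1/\sqrt n$, small $\eta,t_0>0$, and a symmetric polytope $B$ with $(1-\eta^2/2)E\subseteq B\subseteq E$. The inner unit facet normals of $\mathcal Q+\tau B$ do not depend on $\tau>0$, and they include those of $\mathcal Q$. For each such normal $a$, set
$$\gamma_a=\gamma\max_{w\in B}a^\top w,\qquad \alpha_a(h)=\sqrt{\gamma_a^2t_0^2+2\gamma_ah}-\gamma_at_0,\qquad b_a=\alpha_a(h_a(q))-a^\top s. \tag{19}$$
Each $\alpha_a$ is of class $\mathcal K_\infty$ and is smooth on a neighborhood of $[0,\infty)$.

**Theorem 2.** *Consider (2) with $\mathcal V=\mathbb R^n$. Let $0<\lambda<(R\sqrt n)^{-1/2}$ and $\delta>0$. For suitable parameters, the finite design (19) is non-conflicting and retains $\lambda$ with margin $\delta$. Moreover, there exist $\nu,\bar\eta>0$ such that the conditions (1), with $\beta(b)=b$, are jointly feasible throughout its safe set.*

*Proof.* Minimizing a quadratic in $t$ for each normal shows that every state of the safe set $\mathcal H$ satisfies
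$$q-(t_0+t)s\in\mathcal Q+\tfrac{\gamma t^2}2B\qquad\text{for all }t>0. \tag{20}$$
Fix such a state. For each active $a$, put $t_a=a^\top s/\gamma_a\ge0$. Then
$$h_a(q-(t_0+t)s)=\tfrac{\gamma_a}2(t_a^2-2t_at).$$
If $t_a>0$, (20) provides $w_a\in B$ with $q-(t_0+t_a)s+\frac{\gamma t_a^2}2w_a\in\mathcal Q$. Evaluating $h_{a'}\ge0$ at this point gives, for every active $a'$,
$$a'^\top w_a\ge\frac{\gamma_{a'}}{\gamma}\,\frac{t_{a'}}{t_a}\Big(2-\frac{t_{a'}}{t_a}\Big). \tag{21}$$
Taking $a'=a$ gives $\|w_a-a\|\le\eta$. For $t_{a'}\le t_a$, we get $a'^\top w_a\ge0$ and hence $a'^\top a\ge-\eta$.

Let $p$ be the point of least norm in the convex hull of the active normals with $t_a>0$. Since $p^\top s>0$, it is nonzero and lies in a supporting hyperplane of the hull. By Carathéodory's theorem, it is a convex combination $\sum\mu_aa$ of at most $n$ of these normals. Thus $\|p\|^2\ge1/n-\eta$.

Put $w=\sum\mu_aw_a/(\|p\|+\eta)\in E$, or $w=0$ if there are no such normals. For sufficiently small $\eta$, every active $a$ with $t_a>0$ satisfies
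$$a^\top w\ge\frac{\|p\|^2-\eta}{\|p\|+\eta}>\gamma\ge\alpha_a\alpha_a',$$
so $\dot b_a>0$. If $t_a=0$, then $h_a(q)=0$, and (21) gives $\dot b_a=a^\top w\ge0$. Moving $w$ slightly toward a unit vector that points from $q$ to an interior point of $\mathcal Q$ makes all these inequalities strict.

By compactness of $\mathcal H$, there exist $\nu,\bar\eta>0$ and a finite open cover such that, on each member, a constant $w\in E$ gives $\dot b_a\ge-\nu b_a+\bar\eta$ for all $a$. A partition of unity yields a smooth acceleration feedback with the same property. The comparison lemma keeps $b_a\ge0$, and then $h_a\ge0$. Hence $\mathcal H$ is controlled invariant.

Finally, (4) gives $a^\top s\le\sqrt{2Rh_a}$ on $\mathcal M$, while $\alpha_a(h)\ge\sqrt{2\gamma_ah}-t_0$. The margin bounds $h_a$ away from zero. Taking $\gamma$ close to $1/\sqrt n$, and then $\eta$ and $t_0$ small, retains $\lambda$. ∎

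**Corollary 1.** *Let $\mathcal V=\mathbb R^n$. The infimum of $\lambda^*$ over all systems (2) with $n$ joints is $n^{-1/2}$. If $\mathcal U$ is the unit ball of $\ell_p^n$, with $1\le p\le2$, the infimum over invertible $G$ is $n^{-1/(2p)}$.*

*Proof.* For the $\ell_p$ ball, $\max_{\mathcal U}\|u\|_1=n^{1-1/p}$, and we may take $R=n^{1/p-1/2}$. Theorems 1 and 2 then give the same value. The general statement follows from the case $p=1$ and from $R\le\sqrt n$. ∎

**Remark 1.** The feasibility argument uses only that every $w\in E$ is an available acceleration on $\mathcal H$. It therefore applies to any nonlinear Euler-Lagrange system with this property. The number of barriers in (19) may be exponential in $n$.

## 4 Examples

Here we return to the box input constraints used in [1].

### 4.1 Scenario 1: No Velocity Limits

Let $m$ be the least power of two with $m\ge n$, and let $W$ consist of $n$ rows of an $m\times m$ Hadamard matrix. Take $\mathcal U=[-1,1]^m$ and $G=G_\epsilon W/m$.

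Since $WW^\top$ is $m$ times the identity, the set $W\mathcal U/m$ contains every $e_i$ and lies in the Euclidean unit ball. Theorem 1 applied to this set gives $\limsup_{\epsilon\searrow0}\lambda^*\le n^{-1/4}$. Together with Theorem 2, this places the worst case for box inputs between $n^{-1/2}$ and $n^{-1/4}$.

### 4.2 Scenario 2: Binding Velocity Limits

When all three kinds of constraints in [1] are present, the loss is no longer bounded in terms of $n$.

**Theorem 3.** *Consider (2) with $\mathcal U=[-1,1]^n$ and $G$ invertible, and let $\kappa=\|G\|_\infty\|G^{-1}\|_\infty$. For every $\mathcal V$, a non-conflicting design using only $a=\pm e_i$ retains $\kappa^{-1/2}$ with every margin. Conversely, for $0<\epsilon<1$, the two-joint system*
$$G=\begin{bmatrix}1&\epsilon-1\\ \epsilon-1&1\end{bmatrix},\qquad \mathcal V=[-1,1]\times[-\epsilon,\epsilon]$$
*has positive definite inertia $G^{-1}$, $\kappa=(2-\epsilon)/\epsilon$, and $\lambda^*\le12\sqrt\epsilon\le17\kappa^{-1/2}$.*

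*Proof.* Let $\omega=1/\|G^{-1}\|_\infty$, so that $[-\omega,\omega]^n\subseteq\mathcal A$. For $a=\pm e_i$, take $\alpha(h)=\min\{\sqrt{2\omega h},\bar v_i\}$. Braking each joint at rate $\omega$ keeps the state in the safe set, and (4) gives the first claim.

For the converse, suppose $12\sqrt\epsilon<\lambda<\lambda^*$ and apply Lemma 1. Let $q=(x,\frac12)$ and $y=\lambda\sqrt x$, with $x$ small. The maneuver in the proof of Lemma 2(c), with $w=Ge_1$, shows that $(q,\sqrt{2x}\,e_1)\in\mathcal M$. So both $(q,\sqrt2ye_1)$ and $(q,ye_1)$ lie in $\mathcal H$.

Choose $(q,s)\in\mathcal H$ with $s_1=y$ and $s_2$ maximal. Then $s_2\le\epsilon$. A limit of constraints violated by $s+te_2$, as $t\searrow0$, gives $a\in\Sigma$ with $a_2\ge0$ and $a^\top s=\phi_a(q)$.

*Case $a_1>a_2/2$.* Here $a_1>\frac12$, and
$$\sqrt2a_1y\le\phi_a(q)\le a_1y+a_2\epsilon.$$
Thus $a_2>0$ and $\phi_a(q)\le4a_2\epsilon$. The point $q'=(a_2/4,\frac14)$ satisfies $a^\top q'\le a^\top q$. Since $\epsilon e_1\in\mathcal A$, the state $(q',\sqrt{\epsilon a_2/2}\,e_1)$ lies in $\mathcal M$. By (P1) and (P2), $\phi_a(q)\ge\lambda a_2\sqrt{\epsilon/8}$. Hence $\lambda\le4\sqrt{8\epsilon}<12\sqrt\epsilon$, a contradiction.

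*Case $a_1\le a_2/2$.* Here $a_2=1$ or $a_1=-1$, so $h_a(q)\ge\frac12$ and $a^\top s\ge\sqrt{c/2}$. Follow a trajectory in $\mathcal H$. Since $q_1$ stays nonnegative, $s_1$ falls to $y/2$ at some time $\tau\le2x/y$.

We have $|\dot s_1+\dot s_2|\le2\epsilon$, so $s_1+s_2$ falls by at most $4\epsilon y/\lambda^2<y/8$. Therefore $s_2$ rises by at least $3y/8$, and $a^\top s$ ends strictly higher than it started. On the other hand, $\tau=O(\sqrt x)$, so $a^\top s$ stays positive and $a^\top q$ decreases. By (P2), $\phi_a$ does not increase. This contradicts (P1). ∎

Finally, we note the scope of these results. The lower bounds use ill-conditioned matrices, and they concern the worst state rather than the volume of the safe set. The margin at which all designs fail is positive, but we do not estimate it. Barriers built from curved position constraints, or from general functions of the state, lie outside Definition 1.

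## 5 Conclusion

In this paper, we determined the worst-case price of making affine barrier designs non-conflicting for drift-free systems with constant inertia and symmetric convex inputs. Without velocity limits, it is a factor $\sqrt n$ in speed, and finite smooth designs approach this bound. With velocity limits and box inputs, it is of order $\sqrt\kappa$, and joint-wise barriers are worst-case optimal up to a constant. The exact exponent for box inputs without velocity limits remains open.

## References

[1] W. Shaw Cortez and D. V. Dimarogonas, "Safe-by-design control for Euler-Lagrange systems," *Automatica*, vol. 146, 110620, 2022.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, pp. 3420–3431, 2019.

[3] A. Del Prete, "Joint position and velocity bounds in discrete-time acceleration/torque control of robot manipulators," *IEEE Robotics and Automation Letters*, vol. 3, no. 1, 2018.

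[4] M. Spiller, E. Isbono, and P. Schitz, "Feasibility of multiple robust control barrier functions for bounding box constraints," arXiv:2503.18524, 2025.

[5] M. Alyaseen, N. Atanasov, and J. Cortés, "Safe control of second-order systems with linear constraints," arXiv:2503.10953, 2025.

[6] M. H. Cohen, E. Lavretsky, and A. D. Ames, "Compatibility of multiple control barrier functions for constrained nonlinear systems," arXiv:2509.04220, 2025.

[7] X. Tan and D. V. Dimarogonas, "Compatibility checking of multiple control barrier functions for input constrained systems," *IEEE Conference on Decision and Control*, pp. 939–944, 2022.

[8] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[9] J. Breeden and D. Panagou, "Compositions of multiple control barrier functions under input constraints," *American Control Conference*, pp. 3688–3695, 2023.

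[10] J. Friedman and N. Linial, "On convex body chasing," *Discrete & Computational Geometry*, vol. 9, pp. 293–321, 1993.

[11] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," arXiv:1811.00999, 2018.

[12] F. John, "Extremum problems with inequalities as subsidiary conditions," *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204, 1948.
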